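# The range of the mean bit rate of data transfers for a given distribution of streaming load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data transfers sharing a link with streaming flows are modeled by an $M/M/1$ processor sharing queue with a stationary random service rate. The rate is assumed to be bounded and to stay uniformly above the arrival rate. Following Antunes, Fricker, Guillemin and Robert, the mean bit rate is defined as the mean length of a busy period divided by the mean area under the occupation process. We find its exact infimum and supremum when only the one-dimensional law of the service rate is known. No small parameter and no Markov property are needed. The supremum is the reduced service rate approximation, and every non-constant rate does strictly worse. The infimum is approached by environments which are frozen at low rates and oscillate quickly among high rates. The slow environment is the worst case if the spare capacity varies by a factor of at most three. This constant is optimal, and in general the slow environment can overestimate the bit rate by an arbitrarily large factor.

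## 1. Introduction

When streaming flows have priority on a link, the capacity left to data transfers is a random process. Its marginal distribution is usually much easier to estimate than its dynamics. It is therefore useful to have performance bounds which depend on the marginal distribution only. The usual candidates are two limit regimes. In the fast regime the capacity is replaced by its mean, which is the Reduced Service Rate (RSR) approximation. In the slow regime it keeps its initial value forever.

Comparisons of this kind go back to Ross [12] and Rolski [10, 11], who considered queues with doubly stochastic Poisson arrivals. For links carrying streaming and elastic traffic, insensitive bounds were obtained by Delcoigne *et al.* [5] and by Bonald and Proutière [4]. Bäuerle and Rolski [3] proved monotonicity of the workload in the speed of modulation for a class of Markovian environments. Shmalo [13] has recently shown that this monotonicity can fail for other environments. These works concern the workload, the number of customers or the delay.

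Antunes *et al.* [1] introduced a different measure for the $M/M/1$ queue with service rate $\mu+\varepsilon p(X(t))$. Their mean bit rate is
$$d=\mathbb E(B)/\mathbb E(\mathcal A),$$
where $B$ is the length of a busy period and $\mathcal A$ is the area under the occupation process. Using the companion paper [2], they expanded $d$ to the second order in $\varepsilon$ and found that variability is harmful in three special cases. They left open the case of a general perturbation of non-constant sign. They also left open whether the fast and slow regimes are bounds.

We ask the following question: *which values can $d$ take when the law of the service rate is prescribed?* Comparisons of expectations do not answer it, because $d$ is a ratio whose numerator and denominator both grow with variability. In particular, $d$ differs from the mean size of a transfer divided by its mean duration, which depends on the mean queue length alone.

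We answer the question for every bounded stationary service rate which stays uniformly above the arrival rate. This covers all environments and all values of $\varepsilon$ allowed in [1]. The fast regime is always the best case. The worst case is a hybrid of the two regimes, and it can be far worse than either.

The hybrid has the form known in information design as upper censorship; see Kolotilin *et al.* [7]. The convex majorant used in Section A.2 comes from that field; see Dworczak and Martini [6]. We also use the construction of Loynes [8] and the rate conservation principle, surveyed by Miyazawa [9]. To our knowledge, the inequalities which constitute Theorem 1 are new.

Section 2 describes the model and states the main theorem. Section 3 shows that its bounds are sharp and applies them to the fast and slow regimes. Section 4 concludes. The theorem is proved in the Appendix.

## 2. Model description

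Let $\lambda>0$ be the arrival rate and let $(\mu(t))_{t\in\mathbb R}$ be a measurable stationary process, called the environment. The *spare capacity* is $c(t)=\mu(t)-\lambda$. We assume throughout that there are constants $c_\pm$ with
$$0<c_-\le c(t)\le c_+<\infty. \tag{H}$$
Assumptions $(H_1)$ and $(H_2)$ of [1] imply (H). Write $\nu$ for the law of $c(0)$, and put $\bar\mu=\mathbb E\mu(0)$ and $\rho=\lambda/\bar\mu$.

Given the environment, arrivals and potential departures are independent Poisson processes $\mathcal N_\lambda$ and $\mathcal N_\mu$, with intensities $\lambda$ and $\mu(t)$. As in [1], a busy period starts at time $0$ with one customer and with the environment in its stationary law. Its length is $B$, the integral of the number of customers over $[0,B]$ is $\mathcal A$, and $d=\mathbb E(B)/\mathbb E(\mathcal A)$. For a constant spare capacity $c$,
$$\mathbb E(B)=1/c,\qquad \mathbb E(\mathcal A)=1/c+\lambda/c^2 .$$

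Let $q$ be the quantile function of $\nu$. Set $\bar q(s)=(1-s)^{-1}\int_s^1q(u)\,du$ for $s<1$, and $\bar q(1)=q(1-)$. For $W$ uniform on $(0,1)$ and $s\in[0,1]$, define
$$
c_s=\begin{cases}q(W)&\text{if }W\le s,\\ \bar q(s)&\text{if }W>s,\end{cases}
\qquad\qquad
\frac1{d_s}=1+\lambda\,\frac{\mathbb E(c_s^{-2})}{\mathbb E(c_s^{-1})}.
$$
Thus $d_s$ is the bit rate when the lowest fraction $s$ of the rates is frozen and the other rates are averaged. It is continuous in $s$. The fast regime gives $d_0=1-\rho$ and the slow regime gives $d_1$.

**Theorem 1.** *For every stationary environment satisfying (H),*
$$\min_{0\le s\le1}d_s\ \le\ d\ \le\ 1-\rho .$$
*The second inequality is strict unless $\nu$ is a Dirac mass.*

## 3. Applications

### 3.1 Sharpness of the bounds

**Proposition 2.** *Let $\nu$ be a law with compact support in $(0,\infty)$. Over all stationary environments with marginal $\nu$, the closure of the set of values of $d$ is $[\min_s d_s,\,1-\rho]$. This remains true if the environment must be a function of a reversible ergodic Markov process.*

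*Proof.* By Theorem 1 and the continuity of $s\mapsto d_s$, it suffices to approach each $d_s$. Let $X$ be the stationary Markov process on $(0,1)$ with two kinds of jumps. At rate $\varepsilon$ it jumps to a uniform point of $(0,1)$. While in $(s,1)$, it also jumps at rate $1/\varepsilon$ to a uniform point of $(s,1)$. This process is ergodic and reversible for the uniform law. Put $c(t)=q(X(t))$.

As $\varepsilon\to0$, the process $\int_0^t c(u)\,du$ converges in law, locally uniformly, to $tc_s$. Realizing $\mathcal N_\mu$ as a time change of a unit Poisson process, we see that $(B,\mathcal A)$ converges in law to the corresponding pair for the constant spare capacity $c_s$. Both variables are stochastically dominated by their integrable counterparts for the spare capacity $c_-$. Hence their means converge. $\square$

### 3.2 Fast and slow environments

**Proposition 3.** *Assume (H).*

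1. *If $c_+\le3c_-$, then $d\ge d_1$.*
2. *Whenever $c_+>3c_-$, there is a three-state Markovian environment with spare capacity in $[c_-,c_+]$ for which $d<d_1$.*
3. *If $c_+/c_-$ is unrestricted, $d/d_1$ can be arbitrarily small.*

*Proof.* Let $\Theta=\mathbb E(c_1^{-2})/\mathbb E(c_1^{-1})$ and $f(c)=c^{-2}-\Theta/c$. Then $\mathbb Ef(c_1)=0$, and $d_s<d_1$ if and only if $\mathbb Ef(c_s)>0$. The function $f$ is convex on $(0,3/\Theta]$ and strictly concave beyond.

In case 1, $3/\Theta\ge3c_-\ge c_+$. Since $c_s$ is a conditional expectation of $c_1$, Jensen's inequality gives $\mathbb Ef(c_s)\le0$. Now apply Theorem 1.

In case 2, choose $\tilde c\in(3c_-,c_+)$ and give masses $1-2\varepsilon,\varepsilon,\varepsilon$ to $c_-,\tilde c,c_+$. For small $\varepsilon$ we have $3/\Theta<\tilde c$. Strict concavity then gives $\mathbb Ef(c_s)>0$ for $s=1-2\varepsilon$. For this $s$, the process $(c(t))$ constructed in Proposition 2 is a three-state Markov chain.

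For case 3, give mass $s=\varepsilon^3$ to the point $\varepsilon^3$ and split the remaining mass equally between $\varepsilon$ and $1$. As $\varepsilon\to0$, we find $1/d_1\sim2\lambda/\varepsilon^2$ and $1/d_s\sim\lambda/(3\varepsilon^3)$. Thus $d_s/d_1\sim6\varepsilon$, and Proposition 2 applies. $\square$

The next statement settles the two points left open in [1]. It follows at once from Theorem 1 and Proposition 3.

**Corollary 4.** *Let the service rate be $\mu+\varepsilon p(X(t))$, with $(X(t))$ stationary, $\mu>\lambda$, and $p$ bounded and of arbitrary sign. If $\varepsilon\sup|p|<\mu-\lambda$, the fast regime is an upper bound for $d$. If $\varepsilon\sup|p|\le(\mu-\lambda)/2$, the slow regime is a lower bound.*

### 3.3 The number of active transfers

Let $L$ be the stationary number of customers. Lemma 6 below shows that $d=2\,\mathbb E(L)/\mathbb E[L(L+1)]$. The upper bound can therefore be restated as follows.

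**Corollary 5.** *Under (H), $\mathbb E[L(L-1)]\ge\rho\,\mathbb E[L(L+1)]$, with equality only if $\nu$ is a Dirac mass.*

This inequality does not follow from a stochastic comparison of $L$ with the geometric variable $\hat L$ of the RSR approximation. Indeed, $\max(\hat L,1)$ dominates $\hat L$ pointwise and violates it.

## 4. Conclusion

Under (H), the RSR approximation overestimates the mean bit rate whatever the amplitude and the correlations of the streaming load. The slow regime is a safe estimate for moderate fluctuations. For large fluctuations it must be replaced by $\min_s d_s$, which is the best lower bound obtainable from the marginal law.

The proofs use exponential transfer sizes and the positivity of the spare capacity. We do not know whether the upper bound remains true when temporary overload is allowed.

## A. Appendix: Proof of Theorem 1

We first express $d$ through the conditional law of the stationary queue given the environment. The lower bound follows from a few convexity inequalities. The upper bound requires an entropy identity, whose boundary term is reduced to an inequality in four real variables.

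### A.1 The stationary queue

Let $L(t)=\sup_{s\le t}(\mathcal N_\lambda-\mathcal N_\mu)((s,t])$ be the stationary queue length. For $i\ge0$ put
$$u_i(t)=\mathbb P(L(t)\ge i\mid\mu),\qquad p_i=u_i-u_{i+1},\qquad U_i=\sum_{j>i}u_j,\qquad V_i=\sum_{j>i}U_j .$$

Given the environment, $L(t)$ is the maximum of a walk run backward from $t$, with up rate $\lambda$ and down rate in $[\lambda+c_-,\lambda+c_+]$. The strong Markov property at the hitting time of $i$ gives
$$\frac{\lambda}{\lambda+c_+}\le\frac{u_{i+1}}{u_i}\le\frac{\lambda}{\lambda+c_-}.$$
Hence $p_i/u_i$, $U_i/u_i$ and $V_i/u_i$ are bounded away from $0$ and $\infty$, and all series below converge uniformly.

Write $(\mathcal Gw)_i=\lambda(w_{i-1}-w_i)-\mu(w_i-w_{i+1})$. By Kolmogorov's equations, each of the sequences $w=u,p,U,V$ satisfies, for almost every $t$,
$$w_i'=(\mathcal Gw)_i,\qquad i\ge1. \tag{1}$$
Moreover $U_i'=\lambda u_i-\mu u_{i+1}$ and $V_i'=\lambda U_i-\mu U_{i+1}$ for all $i\ge0$.

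We repeatedly use rate conservation: the derivative of a bounded stationary Lipschitz process has mean zero. Time arguments are omitted. Set
$$x=\frac{U_0}{\lambda},\qquad y=\frac{U_1}{\lambda u_1},\qquad z=\frac{U_2}{\lambda u_2},\qquad a=\frac{V_0}{\lambda^2},\qquad D=\frac{\mu u_1}{\lambda}.$$
Then
$$x'=1-D,\qquad a'=x-Dy,\qquad \mu x=D(1+\lambda y),\qquad 1-cx=x'+\lambda a'. \tag{2}$$
In particular, for every continuous function $G$,
$$\mathbb E[G(x)(1-D)]=0. \tag{3}$$

The first lemma is the classical duality behind the preemptive last-in first-out discipline.

**Lemma 6.** *We have $\lambda\mathbb E(B)=\mathbb E(L)$ and $2\lambda\mathbb E(\mathcal A)=\mathbb E[L(L+1)]$. Consequently $1/d=1+\lambda\,\mathbb E(a)/\mathbb E(x)$.*

*Proof.* Let $i\ge1$. The event $L(0)\ge i$ occurs exactly when there is an arrival time $s<0$ such that a busy period started with one customer at $s$ is still running at time $0$, with $i$ customers. This $s$ is unique, since it is the first time at which the backward walk reaches $i$.

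By the Campbell–Mecke formula and stationarity, $\mathbb E(u_i)$ is therefore $\lambda$ times the mean time spent at level $i$ during a busy period. Sum over $i\ge 1$ with weights $1$ and $i$, and use $\sum_i iu_i=U_0+V_0$. $\square$

Suppose that $F_i=F(\mathbf w_i)$, where the components of $\mathbf w$ solve (1) and $F$ is $C^1$, convex and homogeneous of degree one. Then $\nabla F(\mathbf w_i)\cdot\mathbf w_j\le F_j$, with equality for $j=i$. Hence
$$F_i'\le(\mathcal GF)_i. \tag{4}$$

**Lemma 7.** *Let $F_i=V_i^2/U_i$, or let $F_i=u_i\Phi(U_i/(\lambda u_i))$ with $\Phi$ convex and $C^1$. Then*
$$\mathbb E(\mu F_{i+1})\le\lambda\,\mathbb E(F_i),\qquad i\ge0. \tag{5}$$
*Moreover, for every non-decreasing right-continuous function $\phi$ on $(0,\infty)$,*
$$\mathbb E[\phi(x)(1-cx)]\ge0. \tag{6}$$

*Proof.* By (4), the sequence $\lambda\mathbb E(F_i)-\mathbb E(\mu F_{i+1})$ is non-increasing. It tends to $0$, which proves (5).

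For (6), approximation allows us to take $\phi$ continuous. Let $\Phi$ be a primitive of $\phi$. By (2), (3) and convexity,
$$\mathbb E[\phi(x)(1-cx)]=\lambda\,\mathbb E[D\phi(x)(x-y)]\ge\lambda\,\mathbb E[\Phi(x)-D\Phi(y)].$$
The right side is non-negative by (5) with $i=0$. $\square$

### A.2 The lower bound

**Lemma 8.** $\mathbb E(a)\le\mathbb E(x^2)$.

*Proof.* Let $F_i=V_i^2/U_i$ and $\zeta=V_0/U_0$. Then
$$F_0'=\lambda(2V_0-\zeta^2)+\mu(2\zeta V_1-\zeta^2U_1-F_0)\le\lambda(2V_0-\zeta^2)+\mu(F_1-F_0).$$
Take expectations, use (5) and divide by $\lambda^3$. This gives
$$\mathbb E(ca^2/x)\le2\,\mathbb E(a)-\mathbb E[(a/x)^2].$$

By (2) and (6),
$$\mathbb E[a(1-cx)]=\mathbb E(ax')=-\mathbb E(xa')=-\lambda^{-1}\mathbb E[x(1-cx)]\le0 .$$
Also $\mathbb E(cx^3)\le\mathbb E(x^2)$ by (6). Since $c\ge0$ and $a^2/x\ge2ax-x^3$, it follows that
$$\mathbb E(ca^2/x)\ge2\,\mathbb E(a)-\mathbb E(x^2).$$
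Thus $\mathbb E[(a/x)^2]\le\mathbb E(x^2)$. The Cauchy–Schwarz inequality applied to $a=x\cdot(a/x)$ ends the proof. $\square$

Now let $\Theta=\max_s\mathbb E(c_s^{-2})/\mathbb E(c_s^{-1})$ and $f(c)=c^{-2}-\Theta/c$, so that $\mathbb Ef(c_s)\le0$ for all $s$. By Lemma 6, we must show that $\mathbb E(a-\Theta x)\le0$.

For $m_1\ge m_2>0$ with $m_1+2m_2=\Theta$, put $\ell(c)=m_1m_2^2c-m_2^2-2m_1m_2$. Then
$$f(c)-\ell(c)=c\,(1/c-m_2)^2(1/c-m_1).$$
So $\varphi=\max(f,\ell)$ equals $f$ on $(0,1/m_1]$ and equals $\ell$ beyond. It is convex, because $1/m_1\le3/\Theta$.

Let $\phi(x)=-\varphi'(1/x)/x$, where $\varphi'$ is the left derivative. This function equals $-m_1m_2^2/x$ for $x<m_1$ and $2x^2-\Theta x$ for $x\ge m_1$. Its jump at $m_1$ is $(m_1-m_2)^2$, so it is non-decreasing. By convexity, $\varphi(c)\ge\varphi(1/x)+\phi(x)(1-cx)$. Lemma 8 and (6) give
$$\mathbb E(a-\Theta x)\le\mathbb Ef(1/x)\le\mathbb E\varphi(1/x)\le\mathbb E\varphi(c).$$

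It remains to choose $m_1$ and $m_2$. If $\Theta\le3/q(1-)$, take $m_1=m_2=\Theta/3$. Then $\mathbb E\varphi(c)=\mathbb Ef(c_1)\le0$.

Otherwise, let $(s,\gamma)$ run along the graph of $q$ with its jumps filled in, preceded by the segment $\{0\}\times(0,q(0+)]$. The quantity $1/\gamma+2/\bar q(s)$ moves continuously from $+\infty$ to $3/q(1-)$, so it equals $\Theta$ at some point. Take $m_1=1/\gamma$ and $m_2=1/\bar q(s)$ at that point. Since $\ell$ is affine and agrees with $f$ at $\bar q(s)$,
$$\mathbb E\varphi(c)=\int_0^sf(q(u))\,du+(1-s)\,\ell(\bar q(s))=\mathbb Ef(c_s)\le0 .$$
The lower bound is proved.

### A.3 The upper bound

Choose the unit of time so that $\bar\mu=\lambda+1$. By Lemma 6, we must show that $\mathbb E(a-x)\ge0$. For $s>0$ define the non-negative functions
$$\psi(s)=s-1-\log s,\qquad\beta(s)=\psi(1/s),\qquad\alpha(s)=s\beta(s),\qquad h(s)=\psi(s)+\beta(s)=\frac{(s-1)^2}{s}.$$
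The elementary bound $\psi(s)\ge(s-1)^2/(2\max(1,s))$ gives
$$
\begin{aligned}
&\tfrac12(1-1/s)^2\le\beta(s)\le\tfrac12h(s)\le\psi(s)&&\text{for }s\ge1,\\
&\beta(s)\ge\tfrac12h(s),\qquad\psi(s)\ge\tfrac s2h(s)&&\text{for }s\le1.
\end{aligned}\tag{7}
$$

**Lemma 9.** *Let $\tau_i=U_{i+1}/(\rho U_i)$ and $\mathcal D_i=\lambda^{-1}U_i\,(\bar\mu\psi(\tau_i)+\mu\alpha(\tau_i))\ge0$. Then*
$$\mathbb E(a-x)=\mathbb E[x-1-\bar\mu a'\log x]+\sum_{i\ge0}\mathbb E(\mathcal D_i).$$

*Proof.* For $i\ge1$, the variable $U_i'\log(U_i/(\lambda\rho^i))$ has mean zero, and $U_i'=V_{i-1}'-V_i'$. Summation by parts gives
$$\lambda^2\,\mathbb E(a'\log x)+\sum_{i\ge0}\mathbb E(V_i'\log\tau_i)=0 .$$
Since $V_i'=\rho U_i(\bar\mu-\mu\tau_i)$ and $\bar\mu-\mu=1-c$,
$$V_i'\log\tau_i=(1-c)(U_{i+1}-\rho U_i)-\lambda\rho\,\mathcal D_i .$$
Moreover $\sum_{i\ge0}(U_{i+1}-\rho U_i)=\lambda\rho(a-x)$.

Finally, $\mathbb E(cx)=1$ by (2), and $\mathbb E(ca)=\mathbb E(x)$ because $\sum_{i\ge0}V_i'=\lambda^2(x-ca)$. Thus $\mathbb E[(1-c)(a-x)]=\mathbb E(a-x)-\mathbb E(x-1)$, and the identity follows. $\square$

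The next lemma limits how far the conditional law of the queue can be from a geometric law.

**Lemma 10.** *Almost surely, $u_i^2\le2p_{i-1}U_i$ for all $i\ge1$.*

*Proof.* Let $Y_i=u_i^2/p_{i-1}-2U_i$. By (4), $Y_i'\le(\mathcal GY)_i$ for $i\ge2$. For $i=1$, put $\zeta=u_1/p_0$ and use $u_1'=-p_0'=\lambda p_0-\mu p_1$ to get
$$Y_1'=\lambda\zeta^2p_0+\mu(2u_2-2\zeta p_1-\zeta^2p_1).$$
We have $Y_1=2\zeta u_1-\zeta^2p_0-2U_1$ and $Y_2\ge2\zeta u_2-\zeta^2p_1-2U_2$. Hence
$$Y_1'\le\mu(Y_2-Y_1)-c\,\zeta^2p_0\le\mu(Y_2-Y_1).$$

The positive parts $Y_i^+$ satisfy the same differential inequalities. Fix $s$ with $1<s<1+c_-/\lambda$. Multiply the $i$th inequality by $s^i$, sum and take expectations:
$$0\le\mathbb E\Big[(\lambda s-\mu)\Big(sY_1^++(s-1)\sum_{i\ge2}s^{i-1}Y_i^+\Big)\Big].$$
As $\lambda s-\mu<0$, all the $Y_i^+$ vanish. $\square$

We now work with the four positive variables $y$, $n=\lambda y$, $\kappa=x/y$ and $\theta=z/y$. From them define
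$$
\begin{gathered}
k=\kappa-1,\qquad \xi=nk,\qquad \sigma=1-\xi,\qquad r=\frac n{1+n},\qquad \tau=\frac{n+y}{1+n},\qquad b=1-\frac1y,\\
v=\frac n{1+n\theta},\qquad \delta=v(\theta-1),\qquad w=nk^2+\delta .
\end{gathered}
$$
Note that $v=r(1-\delta)$ and $v\theta=r+(1-r)\delta$. In terms of the queue,
$$u_1=r\kappa,\qquad 1-u_1=\frac\sigma{1+n},\qquad \frac{u_2}{u_1}=v,\qquad \rho=\frac n{n+y},\qquad \tau_0=\tau,\qquad \frac{u_1}\rho=\kappa\tau .$$
Lemma 10 for $i=1$ and $i=2$ reads
$$\kappa\le2\sigma,\qquad v\le\frac{2n\theta}{1+2n\theta}. \tag{8}$$

From now on, $h$ without an argument means $h(y)=yb^2$. Put
$$
\begin{gathered}
K=(n+y)\beta(\kappa\tau),\qquad K_0=(1+n)\alpha(\tau)=(n+y)\log\tau-(y-1),\qquad \Gamma=\frac K\sigma-\frac b\kappa,\\
R=\frac{n+y}n\log\frac y\tau-b,\qquad F=\frac{n+y}{2n}\,v\,h(y\theta),
\end{gathered}
$$
and
$$S=w\Gamma+K_0+\min(h-R,\,h/2)-\xi R+F. \tag{9}$$

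Expanding the logarithms, with $x=\kappa y$, gives
$$\frac{n+y}n\big(\beta(x)-\beta(\kappa\tau)\big)=R+\frac{bk}\kappa, \tag{10}$$
$$\sigma\Gamma+nR=(n+y)\beta(x)-\frac b\kappa=(n+y)\beta(x\tau)-(K_0+y-1). \tag{11}$$

We also have $R=\beta(y)+J$, where $J=(\alpha(y)-K_0)/n$. For fixed $n$, the functions $K_0$, $J$, $h-R$, $h$ and $\alpha$ of $y$ vanish at $y=1$, together with their first derivatives. Their second derivatives are respectively
$$\frac1{n+y},\qquad\frac1{y(n+y)},\qquad\frac n{y^2(n+y)},\qquad\frac2{y^3},\qquad\frac1y .$$
Therefore $\beta(y)\le R\le h$ for all $y$. For $y\ge1$, comparing these derivatives gives
$$K_0\ge J\ge(1-r)h/2,\qquad K_0\ge(1-r)\alpha(y),\qquad h-R\ge rh/2. \tag{12}$$

**Lemma 11.** $\mathbb E(a-x)\ge\mathbb E(DS)+\sum_{i\ge1}\mathbb E(\mathcal D_i)$.

*Proof.* Let $T=\mathbb E[x-1-\bar\mu a'\log x]$. By (2) and (3), we have $D\sigma/x=\mu-\lambda D$, $\mathbb E(D)=1$ and $\mathbb E(D\xi)=\lambda\mathbb E(a')=0$. Hence $\mathbb E[D(\sigma/x-1+\xi)]=0$. Using (3) again,
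$$T=\mathbb E(DT_0),\qquad T_0=x-2+\sigma/x+\xi-(n+y)k\log x .$$

Equation (1) for $u_1$ and the relation $1+\lambda y=\lambda x/u_1$ give
$$\frac{u_1'}{\lambda(1-u_1)}=1-D-\frac{Dn(k+\delta)}\sigma,\qquad\frac{y'}{1+\lambda y}=\frac{k+D\delta}\kappa .$$
Add to $DT_0$ the quantity
$$\frac{\beta(x)\,x'}\rho-\frac{\beta(u_1/\rho)\,u_1'}{\lambda\rho(1-u_1)}-\frac{(1-1/y)\,y'}{1+\lambda y},$$
which has mean zero by rate conservation. By (10), the sum equals $R+D[T_0-R+(k+\delta)\Gamma]$. Now $k+\delta=w+k\sigma$, and the first equality in (11) gives $T_0+k\sigma\Gamma=h-\xi R$. Since $\mathcal D_0=\bar\mu x\psi(\tau)+DK_0$, we obtain
$$T+\mathbb E(\mathcal D_0)=\mathbb E[D(S-F)]+\mathbb E\big[R+D(h/2-R)^++\bar\mu x\psi(\tau)\big]. \tag{13}$$

We claim that the last bracket is at least $u_1h/(2\rho)=u_1h/2+u_1h/(2\lambda)$. By (H), $D\ge u_1$, so
$$R+D(h/2-R)^+\ge u_1h/2+(1-u_1)R .$$
Also $\bar\mu x\,h(\tau)=u_1h/\lambda$. If $y\ge1$, the claim follows from (7). If $y<1$, then $y\le\tau\le1$, and (7) gives $\bar\mu x\psi(\tau)\ge yu_1h/(2\lambda)$. The missing part is covered by $(1-u_1)R$, because $R\ge h/2$ and, by (8),
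$$\frac{(1-y)u_1}\lambda=\frac{y(1-y)\kappa}{1+n}\le\frac\sigma{1+n}=1-u_1 .$$

Finally, (5) with $\Phi=h$ and $i=1$ gives $\mathbb E[u_1h/(2\rho)]\ge\mathbb E(DF)$. Combine this with (13) and Lemma 9. $\square$

**Lemma 12.** *For all positive real numbers $y,n,\kappa,\theta$ satisfying (8), $S\ge0$.*

Lemmas 11 and 12 give $\mathbb E(a-x)\ge0$, which is the upper bound.

Suppose that equality holds. Then $\mathcal D_i=0$, and so $U_{i+1}=\rho U_i$, for all $i\ge1$. A solution of (1) which vanishes identically for $i\ge1$ also vanishes for $i=0$. Apply this first to $U_{i+1}-\rho U_i$ and then to $u_{i+1}-\rho u_i$. We find $u_i=\rho^i$ for all $i$, and (1) forces $\mu=\bar\mu$. Only Lemma 12 remains to be proved.

### A.4 Proof of Lemma 12

The first condition in (8) means that $k\le1/(1+2n)$. Thus
$$k<1,\qquad\xi\le\frac r{1+r}\le\frac12,\qquad\sigma\ge\frac1{1+r}.$$
The second means that $2(1-\theta)(1+n\theta)\le1$, or equivalently $(1-\theta)(1+2n\theta)\le\theta$. In particular $\theta\ge1/2$.

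When $\theta\le1$, write $\eta=-\delta\ge0$. Then $\eta\le1/(3+2n\theta+1/(n\theta))$, and we have
$$\eta\le\min\Big(\frac15,\frac1{3+n}\Big),\qquad v=r(1+\eta)\le\frac{2r}{1+r},\qquad \frac r2\le v\theta=r\Big(1-\frac\eta n\Big)\le r. \tag{14}$$
For all $\theta$ we shall use the identities
$$\frac v2h(y\theta)=\frac{v\theta}2h+b\delta+\frac{v\,h(\theta)}{2y}=\frac{y(vb+\delta)^2}{2v\theta}. \tag{15}$$
Note that $F\ge\frac v2h(y\theta)$ always, and that $F\ge\frac v{2r}h(y\theta)$ if $y\ge1$.

**Step 1: an estimate for $w<0$.** Here $\theta<1$ and $|w|=\eta-nk^2$. By (14), $k^2<1-v\theta/r\le1/2$. Moreover
$$\sigma^2+3nk^2=(1-\xi)^2+3\xi^2/n\ge3/(3+n)\ge3\eta .$$
Hence $3|w|\le\min(1,\sigma^2)$, and so $3|w|/\sigma\le1-\xi^+$.

For fixed $\kappa$, the function $\tau\beta(\kappa\tau)-3\alpha(\tau)$ is maximal at $\tau=\sqrt\kappa$. Therefore
$$\frac{K-3K_0}{1+n}\le2\sqrt\kappa+\frac1\kappa-3=\frac{k^2}\kappa\cdot\frac{1+2\sqrt\kappa}{(1+\sqrt\kappa)^2}\le\frac{gk^2}\kappa,$$
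where $g=1$ if $\kappa<1$ and $g=3/4$ if $\kappa\ge1$. It follows that
$$\frac{wK}\sigma+K_0\ge\xi^+K_0-\frac{g\,|w|\,nk^2}{r\sigma\kappa}. \tag{16}$$
We also record that
$$\Xi:=\frac{g\,v\theta}{2r\sigma\kappa}\le\frac{g(1-k)}{2\sigma}\le\frac67 .$$
Indeed, the middle term is at most $(1+2^{-1/2})/2$ if $\kappa<1$, and at most $3/4$ otherwise.

**Step 2: the case $y\le1$.** Put $Q=(nk^2-k\delta)/\kappa+v\,h(\theta)/2$. By (9) and (15),
$$S\ge\Big[\frac{wK}\sigma+K_0+\frac v2h(\theta)\Big]+\Big[-bQ+\frac{v\theta}2h-\xi R\Big].$$
The first bracket is non-negative if $w\ge0$. If $w<0$, use (16) and $|w|\,nk^2\le\eta^2/4$: the bracket is at least $(1-\Xi)\eta^2/(2v\theta)\ge0$.

For the second bracket, $n\ge v$ gives
$$\frac{2\kappa\theta Q}v\ge2\theta k^2-2\theta k(\theta-1)+\kappa(\theta-1)^2=(1-k)(\theta-\kappa)^2+\kappa k^2\ge0 .$$
By (8),
$$Q+\frac{v\theta}2-\xi=v\Big(\frac{\sigma\theta}\kappa-1+\frac1{2\theta}\Big)\ge\frac v2h(\theta)\ge0 .$$
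Since $-b\ge h\ge R\ge0$, the second bracket is at least $h\,(Q+v\theta/2-\xi^+)\ge0$.

**Step 3: the case $y>1$, $w<0$.** By (7) and (12), $R\le h/2+K_0$ and $\min(h-R,h/2)\ge rh/2$. Together with (15), (16) and $h\ge b^2$, this gives
$$S\ge-\frac g{r\sigma\kappa}(\eta-nk^2)\Big(nk^2-\frac{r\sigma b}g\Big)+\frac{(r-\xi^+)b^2}2+\frac{(\eta-vb)^2}{2rv\theta}.$$
Apply the inequality of arithmetic and geometric means to the first term:
$$2v\theta S\ge-\Xi\,\big[(\eta-r\sigma b/g)^+\big]^2+v\theta(r-\xi^+)b^2+(\eta-vb)^2/r .$$
Now $(\eta-r\sigma b/g)^+\le|\eta-vb|+(v-r\sigma/g)^+b$. By the Cauchy–Schwarz inequality, it is enough to check that
$$M:=\Xi\left(r+\frac{[(v-r\sigma/g)^+]^2}{v\theta(r-\xi^+)}\right)\le1 .$$

If $\kappa<1$, then $(v-r\sigma)^+\le r\eta$, and (14) gives $M\le\frac67(1+2\eta^2)<1$.

If $\kappa\ge1$, use $\sigma\ge1/(1+r)$, $r-\xi\ge r^2/(1+r)$ and $v\theta\le r$. We get
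$$M\le\frac38\Big(r(1+r)+\frac{G^2}r\Big),\qquad G=\Big((1+\eta)(1+r)-\frac43\Big)^+ .$$
By (14), $G\le\min(2/3,\,6r/5)$. For $r\le1/2$, the parenthesis is at most $3/4+18/25$. For $r\ge1/2$, it is at most $2r+4/(9r)\le22/9$. In both cases $M<1$.

**Step 4: two inequalities for $y>1$.** We show that
$$P:=K_0+h-R-\xi R\ge0,\qquad S_0:=nk^2\Gamma+P\ge0. \tag{17}$$

Suppose first that $\kappa\ge1$. By (7) and (12),
$$P\ge\sigma J+(r-\xi)\frac h2\ge\frac h2\big(r\sigma+(1-r)(1-2\xi)\big)\ge\frac{r\sigma b^2}2 .$$
Also $K\ge(1+n)\beta(\kappa)\ge(1+n)k^2/(2\kappa^2)$. With $X=nk^2/\kappa$, we get
$$S_0\ge\frac{X^2}{2r\sigma}-bX+\frac{r\sigma b^2}2\ge0 .$$

Suppose now that $\kappa<1$, and put $j=1-\kappa$. Clearly $P\ge0$. The second expression in (11), together with $y(b-j)=x-1$, yields
$$\sigma S_0=nj^2(n+y)\beta(x\tau)+njb(x-1)+(h-R+K_0)+nj\kappa K_0 .$$
If $x\ge1$, every term is non-negative.

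Let $x<1$. We have $njb(x-1)=njb(x\tau-1)-rjxh$. By (12), $h-R+K_0\ge\psi(y)$ and $nj\kappa K_0\ge rjx\beta(y)$. Hence
$$\sigma S_0\ge\big[nj^2(n+y)\beta(x\tau)+njb(x\tau-1)\big]+(1-rjx)\psi(y).$$
The bracket is non-negative if $x\tau\ge1$. Otherwise $\beta(x\tau)\ge(1-x\tau)^2/(2x\tau)$, and completing the square bounds the bracket below by $-rxb^2/2$. Since $\psi(y)\ge yb^2/2$ and $jy=y-x$,
$$\frac{2\sigma S_0}{b^2}\ge y-x(y-x+1)=(1-x)(y-x)\ge0 .$$
This proves (17).

**Step 5: the case $y>1$, $w\ge0$, $\theta\le1$.** Write
$$S=(w\Gamma+P)+F-(h/2-R)^+ .$$
Here $0\le w\le nk^2$, so (17) gives $w\Gamma+P\ge0$. By (7) and (12),
$$\frac h2-R\le\frac{rh-b^2}2=\frac h2(b-1+r).$$
We may therefore assume that $b>1-r$.

Let $\omega=1+\eta=(1+n)/(1+n\theta)\in[1,6/5]$. By (8), $1-\theta\le\omega(1-r)/2$. Thus
$$b-(1-\theta)\ge\Big(1-\frac\omega2\Big)b+\frac\omega2(b-1+r).$$
Using (15) and $\omega^2(2-\omega)\ge1$,
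$$F\ge\frac{\omega y}2\big(b-(1-\theta)\big)^2\ge\frac y2\,\omega^2(2-\omega)\,b\,(b-1+r)\ge\frac h2(b-1+r).$$
Hence $S\ge0$.

**Step 6: the case $y>1$, $\theta>1$.** Now $0<\delta<1$. By (15), $\frac v2h(y\theta)\ge v\theta h/2+b\delta\ge rh/2$. Therefore
$$F\ge\frac{v\theta}2h+b\delta+\Big(\frac1r-1\Big)\frac{rh}2=\frac h2+\delta\Big(b+\frac{(1-r)h}2\Big).$$
So $S\ge\Lambda(\delta)$, where $\Lambda$ is the affine function
$$\Lambda(t)=(nk^2+t)\Gamma+K_0+\min\Big(h-R,\frac h2\Big)-\xi R+\frac h2+t\Big(b+\frac{(1-r)h}2\Big).$$
We have $\Lambda(0)\ge S_0\ge0$. If $\kappa\ge1$, then $\Gamma\ge-b$, so $\Lambda$ is non-decreasing and we are done.

If $\kappa<1$, it suffices to show that $\Lambda(1)\ge0$. Put $j=1-\kappa$ and $H=K_0+y-1=(n+y)\log\tau$. By (11), $\sigma\Gamma+nR\ge-H$. Also $\sigma\le1+n$, and $\log\tau\ge(\log y)/(1+n)$ by concavity. Hence
$$\Gamma\ge\tau\beta(\kappa\tau)-\frac b\kappa=\tau\beta(x\tau)-\tau\log y\ge-H .$$
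Since $nk^2+1=j\sigma+\kappa$, these two bounds give
$$(nk^2+1)\Gamma-\xi R=j(\sigma\Gamma+nR)+\kappa\Gamma\ge-H .$$
By (12), we conclude that
$$\Lambda(1)\ge-(y-1)+\frac{rh}2+\frac h2+b+\frac{(1-r)h}2=0 .$$

Steps 2, 3, 5 and 6 cover all cases. Lemma 12 and Theorem 1 are proved. $\square$
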